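# MINIMAX RECOVERY OF JOINT LAWS FROM PATTERN MARGINALS ON ARBITRARY GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marginal Optimal Transport identifies a joint law from incomplete records when the observation patterns are the maximal cliques of a chordal Markov graph. We drop chordality and determine how accurately the joint law can be recovered. Suppose that the log-density is $s$-Hölder, the largest clique has size $k$, and the largest intersection of two maximal cliques has size $m$. For every graph and every $s>0$, the minimax risk in both $W_1$ and $W_2$ has exact order $\rho_n+n^{-4s/(4s+m)}$, where $\rho_n$ is the complete-data rate in dimension $k$. The second term comes from variables that are never observed together. The covariance matrix is estimable at the parametric rate if and only if $s\ge m/4$. For $s\le1$, the marginal loss controls the joint distance with the sharp exponent $2s/(1+s)$. The optimal estimator combines a polynomial inverse of marginalisation with a Mantel-type inequality for clique overlaps.

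## 1 INTRODUCTION

Split questionnaires, merged databases and sliding observation windows produce tables in which no row is complete. Distributional imputation of such a table requires a joint law, although each record samples only one of its marginals. Marginal Optimal Transport (MOT; Anonymous, 2027) fits this law by averaging Wasserstein distances over observation patterns. Its main theorem states that the loss vanishes only at the true law, provided that the densities are positive and Markov for a chordal graph whose maximal cliques are the patterns.

This theorem concerns a loss that is exactly zero, and the accompanying finite-sample bound concerns a parametric family. Neither determines how well a nonparametric joint law can be learned. In fact, density bounds and the Markov property alone permit no uniformly consistent estimator, even on a path with three vertices (Proposition 1).

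A quantitative theory has to overcome three difficulties. (1) *Small marginal errors can multiply.* Two oscillations along shared coordinates are nearly invisible in each pattern, yet their product creates dependence at a large scale. (2) *Non-chordal graphs have no gluing formula.* The joint density is only an implicit function of its clique marginals. (3) *Bias correction creates variance.* It involves products of many empirical marginals, whose fluctuations depend on how all their coordinates overlap.

We address these in turn. (1) We find the sharp stability exponent of the marginal loss and a lower bound governed by clique overlaps. (2) On any graph, we approximate the joint density to arbitrary order by polynomials in its clique marginals, in which distinct factors share few coordinates. (3) We bound the total overlap of $r$ such factors by $mr^2/4$, which shows that terms of degree at least three do not affect the rate. Together these steps give the minimax rate for every graph and every smoothness, with no logarithmic gap (Theorem 1).

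## 2 RELATED WORK

### 2.1 Optimal Transport

Niles-Weed & Berthet (2022) established Wasserstein minimax rates for smooth densities. Bartl & Eckstein (2025) obtained rates governed by a local dimension for collider-free directed graphs with Lipschitz kernels. Their results need no density, but are stated for complete records. Ding et al. (2021, Theorem 9) bound the symmetrised Kullback–Leibler divergence of Markov fields with Lipschitz log-potential ratios by clique-wise $W_1$ distances. Pinsker's inequality then gives the stability exponent $1/2$. Naepels et al. (2026) use transport to select a graphical coupling of Gaussian node marginals, in a setting where the joint law is not identified.

### 2.2 Distribution Learning

Qualitative identification of a positive Markov density by its clique marginals is classical, even without chordality (Csiszár, 1975; Lauritzen, 1996), and we do not claim it. Vandermeulen et al. (2024) obtain $L^1$ rates governed by the clique size from complete data.

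The exponent $4s/(4s+m)$ is familiar from scalar integral functionals (Bickel & Ritov, 1988; Birgé & Massart, 1995). Our overlap lower bound adapts the mixtures of Robins et al. (2009). Expansion around a pilot estimator and truncation of multiscale products come from Kerkyacharian & Picard (1996) and Robins et al. (2008). Our contribution is to recover an entire, implicitly defined law and to identify the graph parameters that determine its rate.

### 2.3 Missing Value Imputation

Muzellec et al. (2020) impute by matching batches with optimal transport, and MOT matches pattern marginals instead. Basteri et al. (2026) match marginals in Kullback–Leibler divergence. Their guarantee for the joint law requires complete rows with positive probability, and they ask for guarantees under structural assumptions. Theorem 1 gives the optimal Wasserstein guarantee under Markov structure, using a different estimator.

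## 3 RECOVERY FROM PATTERN MARGINALS

Let $\mathcal X=[0,1]^d$. We identify laws with their densities and write $g_S$ for the integral of $g$ over the coordinates outside $S$. The data are $n$ independent copies of $(\Lambda,X_\Lambda)$, where $X\sim p$ and the pattern $\Lambda\subseteq[d]$ has law $\pi$. Let $G$ be any graph on $[d]$, let $\mathcal C$ be its set of maximal cliques, and put

$$k:=\max_{C\in\mathcal C}|C|,\qquad m:=\max_{C\ne C'\in\mathcal C}|C\cap C'|,$$

with $m=0$ if $G$ is complete. Constants in $\lesssim$ and $\asymp$ depend only on $G$, $\pi$ and the parameters $s,L$ below, unless stated otherwise.

### 3.1 Marginal Wasserstein Loss

**Definition 1 (Marginal Wasserstein Loss; Anonymous, 2027).**

$$\mathrm{MW}(p,q):=\sum_\Lambda\pi(\Lambda)\,W_1(p_\Lambda,q_\Lambda).$$

**Assumption 1 (Clique Coverage).** The pattern $\Lambda$ is independent of $X$, and every $C\in\mathcal C$ is contained in a pattern of positive probability.

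We call the design *exact* if $\operatorname{supp}(\pi)=\mathcal C$. This is the design of the MOT theorem, without chordality.

**Assumption 2 (Hölder Markov Regularity).** For given $s,L>0$, the density $p$ belongs to

$$\mathcal P_s:=\{\text{probability densities }p\text{ that are Markov for }G\text{ and satisfy }\|\log p\|_{C^s}\le L\}.$$

### 3.2 Minimax Recovery

Define

$$\rho_n:=\begin{cases}n^{-1/2},&k=1,\\ (\log n/n)^{1/2},&k=2,\\ n^{-(s+1)/(2s+k)},&k\ge3.\end{cases}$$

**Theorem 1 (Minimax Marginal Recovery).** *Let $G$ be any graph, let $s,L>0$, and let $n\ge2$. Under Assumptions 1–2 there is an estimator $\hat p\in\mathcal P_s$ such that*

$$\sup_{p\in\mathcal P_s}\big(\mathbb E\,W_2^2(\hat p,p)\big)^{1/2}\lesssim\rho_n+n^{-4s/(4s+m)}.\tag{1}$$

*If the design is exact, then for $W=W_1$ and for $W=W_2$,*

$$\inf_{\hat P}\ \sup_{p\in\mathcal P_s}\mathbb E\,W(\hat P,p)\ \asymp\ \rho_n+n^{-4s/(4s+m)},\tag{2}$$

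*where the infimum is over all estimators of a probability law.*

Thus the ambient dimension, the treewidth and chordality affect only the constants. All proofs appear in Appendix B. The same arguments settle covariance recovery.

**Corollary 1 (Covariance).** *Under Assumptions 1–2 and an exact design,*

$$\inf_{\hat\Sigma}\sup_{p\in\mathcal P_s}\mathbb E\|\hat\Sigma-\operatorname{Cov}_p(X)\|_F\asymp n^{-1/2}+n^{-4s/(4s+m)}.$$

### 3.3 Stability

The next result replaces the implication $\mathrm{MW}(p,q)=0\Rightarrow p=q$ by its optimal modulus.

**Theorem 2 (Sharp Marginal Stability).** *Let $0<s\le1$. Under Assumption 1, all $p,q\in\mathcal P_s$ satisfy*

$$W_1(p,q)\lesssim\Big(\sum_{C\in\mathcal C}W_1(p_C,q_C)\Big)^{2s/(1+s)}\lesssim\mathrm{MW}(p,q)^{2s/(1+s)}.\tag{3}$$

*If the design is exact and $m\ge1$, no larger exponent is valid.*

For $s<1$ and $k\ge3$, inserting the optimal marginal rate $\rho_n$ into (3) gives only $n^{-2s/(2s+k)}$. This is polynomially slower than (1), so Theorem 1 requires more than stability.

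Both theorems use a linear inversion formula. Let $\mathcal H\subset L^2(\mathcal X)$ be the space of sums $\sum_Cu_C(x_C)$ with $u_C\in L^2$.

**Lemma 1 (Linear Inversion).** *Let $q\in C^s(\mathcal X)$ satisfy $0<\kappa_{\min}\le q\le\kappa_{\max}$. For each $g\in L^2$ there is a unique $B_qg\in\mathcal H$ such that $qB_qg$ and $g$ have the same clique marginals. It has the form*

$$B_qg=\sum_{C\in\mathcal C}\Big(\frac{g_C}{q_C}+\mathcal K_Cg\Big),\tag{4}$$

$$\mathcal K_Cg(x_C)=\sum_{C'\in\mathcal C}\ \sum_{S\subseteq C\cap C',\ |S|\le m}\int K_{C,C',S}(x_C,y_{C'\setminus S})\,g_{C'}(x_S,y_{C'\setminus S})\,dy_{C'\setminus S}.$$

*The $C^s$ norms of the kernels are bounded in terms of $G$, $s$, $\kappa_{\min}$, $\kappa_{\max}$ and $\|q\|_{C^s}$.*

### 3.4 Statistical Obstructions

The two terms of (2) have separate causes.

**Proposition 1 (Overlap Obstruction).** *Suppose that Assumption 1 holds, the design is exact, and $m\ge1$. The minimax risks over $\mathcal P_s$ for $W_1$ and for the covariance matrix are $\gtrsim n^{-4s/(4s+m)}$. If smoothness is replaced by the bounds $\kappa_{\min}\le p\le\kappa_{\max}$, where $\kappa_{\min}<1<\kappa_{\max}$, both risks stay bounded away from zero.*

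**Proposition 2 (Clique Obstruction).** *Even with complete records, the minimax risk over $\mathcal P_s$ is $\gtrsim\rho_n$ for $W_1$ and $\gtrsim n^{-1/2}$ for the covariance matrix.*

Proposition 2 is included for completeness. For $k\ne2$ its Wasserstein bound is essentially that of Niles-Weed & Berthet (2022).

### 3.5 Polynomial Inversion

We approximate the joint density by integrals of products of marginals. The following definition limits how their arguments may overlap.

**Definition 2 (Frames and Diagrams).** A *frame* is a finite graph with a list of cliques, called *slots*, such that:

- two different slots share at most $m$ vertices;
- every vertex outside a slot has at most $m$ neighbours in that slot.

A *diagram* consists of a frame with vertex set $V$, a root $O\subseteq V$, a weight $w\in C^s([0,1]^V)$, and distinct *occupied* slots $e_1,\dots,e_r$. Each $e_i$ comes with a bijection to some $C_i\in\mathcal C$. The value of the diagram is

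$$D[p](x_O):=\int w(x_V)\prod_{i=1}^rp_{C_i}(x_{e_i})\,dx_{V\setminus O}.$$

An *expansion* is a finite sum of diagrams with root $[d]$. Its *complexity* is the sum of $|V|+r+\|w\|_{C^s}$ over these diagrams.

**Lemma 2 (Mantel-Type Overlap Inequality).** *Any $r$ distinct slots of a frame satisfy*

$$\operatorname{ex}(e_1,\dots,e_r):=\sum_i|e_i|-\Big|\bigcup_ie_i\Big|\le\frac{mr^2}{4}.$$

**Lemma 3 (Polynomial Inversion).** *For every integer $R\ge0$ and every $q\in\mathcal P_s$ there is an expansion $F_R^q$ of complexity $O(1)$ such that*

$$\|F_R^q[p]-p\|_\infty\lesssim\|p-q\|_\infty^{R+1}\qquad\text{for all }p\in\mathcal P_s.$$

*The constants may depend on $R$, but not on $p$ or $q$.*

### 3.6 Higher-Order Estimator

Let $Q_l$ be the $L^2$ projection onto functions that are polynomial of degree at most $\lceil s\rceil$ in each variable on each dyadic cube of side $2^{-l}$. Set $Q_{-1}=0$ and

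$$\mu:=\max\{m,4s\},\qquad\alpha:=\frac{4s}{4s+\mu}=\min\Big\{\frac12,\frac{4s}{4s+m}\Big\}.$$

**Lemma 4 (Estimation of a Diagram).** *Let $D$ be a diagram with root $[d]$. Suppose that $r$ independent samples of size $n$ are given, the $i$-th drawn from $p_{C_i}$. For every $l\ge0$ with $\nu_l:=n2^{-l(2s+k)}\ge1$ there is an estimator $\hat D_l$ such that, for all $p\in\mathcal P_s$,*

$$\sup_x\mathbb E\big|\hat D_l(x)-Q_lD[p](x)\big|^2\lesssim\frac{2^{lk}}n+2^{-4sl}\nu_l^{-2\alpha}.$$

*The constant may depend on a bound for the complexity of $D$.*

The estimator is given explicitly in (11). Write $\|g\|_{-1}:=\sup\{\int\varphi g:\|\varphi\|_{H^1}\le1\}$. Fix a finite $1/n$-net $\mathcal N\subset\mathcal P_s$ in the supremum norm, which exists by the Arzelà–Ascoli theorem.

**Algorithm 1 (Higher-Order MOT).**

1. Split the records into a bounded number of independent samples from each $p_C$, all of size $n'\asymp n$.
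2. Using one sample per clique, choose a pilot $q\in\mathcal N$ minimising $\sum_CW_1(q_C,\hat P_C)$, where $\hat P_C$ is the empirical law.
3. For each $l$ with $2^{l(2s+k)}\le n'$, apply Lemma 4 to every diagram of $F_R^q$ using the remaining samples. Call the sum $\hat F_l$.
4. Put $\hat f=\sum_l(Q_l-Q_{l-1})\hat F_l$, and return $\hat p\in\mathcal N$ minimising $\|\hat f-\hat p\|_{-1}$.

The integer $R$ depends only on $d,k,s$ and is chosen in Section B.1.

## 4 EXAMPLES

**Trees, cycles and grids.** A connected triangle-free graph on at least three vertices has $k=2$ and $m=1$. If each record reveals one edge, the minimax rate is $\sqrt{\log n/n}$ for $s\ge1/4$ and $n^{-4s/(4s+1)}$ for $s<1/4$.

**Equal clique size, different rates.** Let $s=1/8$ and let $G$ consist of two triangles, observed separately. The rate is $n^{-9/26}$ if they are disjoint, $n^{-1/3}$ if they share a vertex, and $n^{-1/5}$ if they share an edge.

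**Location of the transition.** For $k\ge2$, the overlap term dominates exactly when $4s^2+(4k-4-m)s<m$. Since $m\le k-1$, this requires $s<1/3$. For $s\ge1/3$, therefore, clique observations achieve the complete-data Wasserstein rate on every graph. Covariance recovery can be more demanding: merging two files through $m$ shared covariates permits the parametric rate only when $s\ge m/4$.

## 5 CONCLUSION

The clique size and the clique overlap determine the minimax rate for recovering a positive smooth Markov law from its clique patterns. Marginal transport supplies a pilot, and a finite polynomial correction attains the optimal rate on any graph. The results assume MCAR masks and known $G,s,L$. The constants depend on the graph, and we make no claim of computational efficiency.

## REPRODUCIBILITY STATEMENT

The paper is theoretical. Appendix A states the external results used, and Appendix B contains all proofs.

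## AI USE STATEMENT

The results and the text were produced by an AI system.

## A PRELIMINARY

Put $\sigma=\lceil s\rceil-1$. The norm $\|f\|_{C^s}$ is the largest supremum norm of a derivative of order at most $\sigma$, plus the largest $(s-\sigma)$-Hölder seminorm of a derivative of order $\sigma$. Products, partial integration and composition with smooth functions preserve bounds in this norm. In particular, members of $\mathcal P_s$ and their marginals lie between $e^{-L}$ and $e^L$ and have $C^s$ norm $O(1)$.

We use four standard results.

**(F1) Hammersley–Clifford.** A positive continuous density on $\mathcal X$ is Markov for $G$ if and only if its logarithm lies in $\mathcal H$ (Lauritzen, 1996, Theorem 3.9).

**(F2) Sobolev comparison.** Probability densities $p,q\ge\kappa>0$ on a cube satisfy $W_2(p,q)\lesssim\kappa^{-1/2}\sup\{\int\varphi(p-q):\|\nabla\varphi\|_2\le1\}$ (Santambrogio, 2015, §5.5.2; Peyre, 2018). By Poincaré's inequality, $W_2(p,q)\lesssim\|p-q\|_{-1}$ on $\mathcal P_s$.

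**(F3) Lipschitz truncation.** For $f\in W^{1,4}((0,1)^2)$ and $t>0$ there is a function $f^t$ with Lipschitz constant $O(t)$ such that $|\{\nabla f^t\ne\nabla f\}|\lesssim t^{-4}\int|\nabla f|^4$ (Friesecke et al., 2002, Proposition A.1).

**(F4) Le Cam and Assouad.** The quantity $\operatorname{Hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is subadditive over products. If it is at most $1/4$, every test between $f$ and $g$ has average error at least $1/4$. Suppose that this bound holds for all neighbours in a family indexed by a uniformly random sign vector $\tau$. Then every possibly randomised guess of a coordinate of $\tau$ errs with probability at least $1/4$ (Tsybakov, 2009, Chapter 2).

**Projections.** Define $A_l$ like $Q_l$, but with degree $2\lceil s\rceil$ in each variable. For $x,y\in[0,1]$, let $b_l(x,y)$ equal $2^l$ if $x,y$ lie in the same dyadic interval of length $2^{-l}$, and $0$ otherwise. Then

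$$\int b_l(x,y)\,dy=1,\qquad\int b_l(x,y)b_l(x',y)\,dy=b_l(x,x').\tag{5}$$

By rescaling, the kernels of $Q_l$ and $A_l$ are $O(\prod_vb_l(x_v,y_v))$. Taylor's theorem then gives

$$\|f-Q_lf\|_\infty+\|f-A_lf\|_\infty\lesssim2^{-ls}\|f\|_{C^s}.\tag{6}$$

We also have

$$\|g\|_{-1}^2\lesssim\sum_{l\ge0}4^{-l}\|(Q_l-Q_{l-1})g\|_2^2.\tag{7}$$

To see this, extend a test function $\varphi$ boundedly to $H^1(\mathbb R^d)$ and split it at frequency $2^l$. Since $Q_l$ reproduces affine functions, $\|(I-Q_l)f\|_2\lesssim4^{-l}\|\nabla^2f\|_2$. Apply this to the low frequencies, and $\|I-Q_l\|\le1$ to the high frequencies:

$$\|(I-Q_l)\varphi\|_2^2\lesssim\int\min\{1,4^{-l}|\xi|^2\}^2|\hat\varphi(\xi)|^2\,d\xi.$$

Multiplying by $4^l$ and summing gives $\sum_l4^l\|(Q_l-Q_{l-1})\varphi\|_2^2\lesssim\|\varphi\|_{H^1}^2$. Orthogonality and Cauchy–Schwarz yield (7).

## B PROOFS

The lemmas are proved last, in Sections B.6–B.9. Their proofs use none of the theorems or propositions.

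### B.1 Proof of Theorem 1 (Minimax Marginal Recovery)

*Proof.* The lower bound follows from Propositions 1–2 and $W_1\le W_2$. When $m=0$, the overlap term is $n^{-1}\lesssim\rho_n$, so Proposition 2 suffices. For the upper bound we analyse Algorithm 1.

**(i) Sample splitting.** Let $\pi_{\min}$ be the smallest positive pattern probability. Outside an event of exponentially small probability, each pattern in the support occurs at least $\pi_{\min}n/2$ times. On the exceptional event, return the uniform density.

Otherwise, condition on the masks. By Assumption 1, we can form any prescribed constant number of mutually independent samples from each $p_C$, of common size $n'\asymp n$. Bounded values of $n$ are absorbed into the constants. From now on we write $n$ for $n'$.

**(ii) Accuracy of the pilot.** Put $Z=n^{-1}+\sum_CW_1(\hat P_C,p_C)$. Minimality of $q$ gives $\sum_CW_1(q_C,p_C)\lesssim Z$.

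Partitioning into cubes of side $h$ gives $\mathbb EW_1(\hat P_C,p_C)\lesssim h+(nh^k)^{-1/2}$, so $\mathbb EZ\lesssim n^{-1/(k+2)}$. Changing one observation changes $Z$ by $O(1/n)$. McDiarmid's inequality therefore gives $\mathbb EZ^{k+2}\lesssim1/n$.

Let $s'=\min\{s,1\}$ and $\delta=\|p-q\|_\infty$. Near a maximiser $x_0$ of $|p-q|$, the difference keeps its sign and has modulus at least $\delta/2$ on a ball of radius $h\asymp\delta^{1/s'}$. Testing against $(h-|x-x_0|)_+$ and applying Theorem 2 with smoothness $s'$ gives

$$\delta^{1+(d+1)/s'}\lesssim W_1(p,q)\lesssim Z^{2s'/(1+s')}.$$

Since $\delta$ is bounded, we can fix $R=R(d,k,s)$ such that $\delta^{2R+2}\lesssim Z^{k+2}$. Lemma 3 now yields

$$\mathbb E\|F_R^q[p]-p\|_\infty^2\lesssim1/n.\tag{8}$$

**(iii) Summation over scales.** Let $l_*$ be the largest $l$ with $\nu_l\ge1$, so that $2^{l_*}\asymp n^{1/(2s+k)}$. Apply Lemma 4 conditionally on $q$. With (8), this gives

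$$\mathbb E\|\hat F_l-Q_lp\|_2^2\lesssim2^{lk}/n+2^{-4sl}\nu_l^{-2\alpha}\qquad(0\le l\le l_*).$$

For these $l$ we have $(Q_l-Q_{l-1})(\hat f-p)=(Q_l-Q_{l-1})(\hat F_l-Q_lp)$. For larger $l$ we use (6). Hence, by (7),

$$\mathbb E\|\hat f-p\|_{-1}^2\lesssim\frac1n\sum_{l\le l_*}2^{l(k-2)}+4^{-l_*(s+1)}+\sum_{l\le l_*}4^{-l(1+2s)}\nu_l^{-2\alpha}.$$

The first two terms are $O(\rho_n^2)$. The last sum is geometric, with a ratio independent of $n$. If the ratio is less than one, the sum is of the order of its first term, $n^{-2\alpha}$. Otherwise it is at most

$$(l_*+1)4^{-l_*(1+2s)}\lesssim4^{-l_*(1+s)}\lesssim\rho_n^2.$$

**(iv) Projection onto the model.** The final step gives $\|\hat p-p\|_{-1}\le2\|\hat f-p\|_{-1}+O(1/n)$. By (F2), $\mathbb EW_2^2(\hat p,p)\lesssim\rho_n^2+n^{-2\alpha}$. Since $\rho_n\gtrsim n^{-1/2}$, this proves (1). □

### B.2 Proof of Corollary 1 (Covariance)

*Proof.* Let $\varphi(x)$ be $x_a$ or $x_ax_b$. Then $\varphi F_R^q$ is an expansion of bounded complexity, and $Q_0$ preserves integrals. Integrate its estimator from Lemma 4 with $l=0$. By (8), this estimates $\int\varphi p$ with mean squared error $O(n^{-2\alpha})$. Clip the estimated moments to $[0,1]$ and form the covariance matrix. The lower bound is given by Propositions 1–2. □

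### B.3 Proof of Theorem 2 (Sharp Marginal Stability)

*Proof.* **(i) Exact linearisation.** Put $u=\log(p/q)\in\mathcal H$ and $\bar q=\int_0^1p^tq^{1-t}dt$. Then $p-q=\bar qu$, so Lemma 1 gives $p-q=\bar qB_{\bar q}(p-q)$.

Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$. By (4) and Fubini's theorem,

$$\int\varphi(p-q)=\sum_C\int\psi^C(p_C-q_C).$$

Each $\psi^C$ is a finite sum of partial integrals of $\varphi\bar q$, multiplied by $1/\bar q_C$ or by a kernel from Lemma 1. Since $s\le1$, we have $\|\psi^C\|_{C^s}\lesssim1$.

**(ii) Interpolation.** Put $g=p_C-q_C$ and $W=W_1(p_C,q_C)$. Let $\psi$ have $s$-Hölder constant at most $A\lesssim1$. For $h>0$, the function $\inf_y\{\psi(y)+Ah^{s-1}|x-y|\}$ is $Ah^{s-1}$-Lipschitz and lies within $Ah^s$ of $\psi$. Therefore

$$\Big|\int\psi g\Big|\lesssim h^{s-1}W+h^s\|g\|_2.$$

Take $h>W^{1/(1+s)}$. The choice $\psi=g$ gives $\|g\|_2^2\lesssim h^{2s}+h^s\|g\|_2$, and hence $\|g\|_2\lesssim h^s$. The choice $\psi=\psi^C$ then gives $|\int\psi^Cg|\lesssim h^{2s}$.

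Letting $h\downarrow W^{1/(1+s)}$ and using Kantorovich–Rubinstein duality proves the first inequality in (3). The second follows from clique coverage, because coordinate projections contract $W_1$.

**(iii) Sharpness.** Choose distinct $C,C'\in\mathcal C$ for which $S=C\cap C'$ has size $m$. Since $C\cup C'$ is not a clique, there are non-adjacent vertices $a\in C\setminus C'$ and $b\in C'\setminus C$. No pattern contains both.

Put $\chi(t)=\sqrt{12}(t-\frac12)$, so that $\int\chi=0$ and $\int\chi^2=1$. For a bounded function $g(x_S)$ with $\int g=0$ and $\int g^2=1$, and for small $\varepsilon$, define

$$p^\pm_g(x)=\big(1+\varepsilon\chi(x_a)g(x_S)\big)\big(1\pm\varepsilon\chi(x_b)g(x_S)\big).\tag{9}$$

These are Markov densities. Under them, $\chi(X_a)$ and $\chi(X_b)$ are centred and $\mathbb E[\chi(X_a)\chi(X_b)]=\pm\varepsilon^2$. Every pattern marginal is a marginal of one of the two factors in (9).

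Fix $v\in S$ and take $g=\sqrt2\cos(2\pi Jx_v)$ and $\varepsilon=cJ^{-s}$, where $J$ is a positive integer. For a small constant $c$, we have $p_g^+\in\mathcal P_s$. Integration by parts in $x_v$ gives $\mathrm{MW}(p_g^+,1)\lesssim J^{-1-s}$. Testing against $\chi(x_a)\chi(x_b)$ gives $W_1(p_g^+,1)\gtrsim J^{-2s}$. Now let $J\to\infty$. □

### B.4 Proof of Proposition 1 (Overlap Obstruction)

*Proof.* **(i) Two mixtures.** Fix a smooth function $\psi$, compactly supported in $(0,1)^m$, with $\int\psi=0$ and $\int\psi^2=1$. For signs $\tau_z$, put

$$g_\tau(x_S)=\sum_{z\in\{0,\dots,J-1\}^m}\tau_z\psi(Jx_S-z).\tag{10}$$

We compare the families $p^+_{g_\tau}$ and $p^-_{g_\tau}$ from (9), with $\tau$ uniform.

No pattern contains both $a$ and $b$. The data can therefore be simulated from $n$ draws of $(X_S,X_a)$ and $n$ further draws of $(X_S,X_b)$. It suffices to bound the Hellinger distance between the two mixtures in this experiment.

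**(ii) One cell.** Condition on the $2n$ values of $X_S$, which are independent and uniform under every hypothesis. The $J^m$ cells then become independent.

Suppose that a cell contains $N_a$ draws of the first kind and $N_b$ of the second. Define

$$U_\pm=\prod_i\big(1\pm\varepsilon\chi(x_{a,i})\psi(Jx_{S,i}-z)\big),$$

where the product runs over the draws of the first kind in that cell. Write $U_\pm=U_e\pm U_o$, and define $V_\pm=V_e\pm V_o$ in the same way for the second kind.

Averaging over the sign of the cell gives the two densities $U_eV_e\pm U_oV_o$. Since $\operatorname{Hel}^2(f,g)\le\int(f-g)^2/(f+g)$, their squared Hellinger distance is at most $2\int(U_o^2/U_e)\int(V_o^2/V_e)$. Moreover,

$$\int\frac{U_o^2}{U_e}=\int\frac{(U_+-U_-)^2}{2(U_++U_-)}\le\operatorname{Hel}^2(U_+,U_-)\lesssim N_a\varepsilon^2,$$

and likewise for $V$. The cell thus contributes $O(N_aN_b\varepsilon^4)$.

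**(iii) Testing.** Summing over cells and averaging over the locations gives

$$\operatorname{Hel}^2\lesssim n^2\varepsilon^4J^{-m}.$$

The Lipschitz function $\chi(x_a)\chi(x_b)$ has mean $\pm\varepsilon^2$ on the two families, and $\operatorname{Cov}(X_a,X_b)=\pm\varepsilon^2/12$. By (F4), both risks are $\gtrsim\varepsilon^2$ whenever $\operatorname{Hel}^2\le1/4$.

For $\mathcal P_s$, take $J=\lceil n^{2/(4s+m)}\rceil$ and $\varepsilon=cJ^{-s}$ with $c$ small. Membership in the class follows from $\|g_\tau\|_{C^s}\lesssim J^s$. Without smoothness, fix a small $\varepsilon$ and let $J\to\infty$. □

### B.5 Proof of Proposition 2 (Clique Obstruction)

*Proof.* Every density below depends only on the coordinates of one clique, and is therefore Markov. The constant $c>0$ is sufficiently small.

**(i) Parametric bound.** Compare $1$ with $1+cn^{-1/2}\cos(2\pi x_1)$. Their $n$-fold products satisfy $\operatorname{Hel}^2\lesssim c^2$. Their $W_1$ distance and the difference of their variances of $X_1$ are both $\gtrsim n^{-1/2}$. Apply (F4).

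**(ii) The case $k\ge3$.** Use (10) in dimension $k$. Put $p_\tau=1+\varepsilon g_\tau$, with $J=\lceil n^{1/(2s+k)}\rceil$ and $\varepsilon=cJ^{-s}$. Neighbouring sample laws satisfy $\operatorname{Hel}^2\lesssim n\varepsilon^2J^{-k}\le c^2$.

Testing against $(g_\tau-g_{\tau'})/J$ gives

$$W_1(p_\tau,p_{\tau'})\gtrsim\varepsilon J^{-1-k}\,\#\{z:\tau_z\ne\tau'_z\}.$$

Replacing an estimator by the nearest $p_{\tau'}$ at most doubles its loss. By (F4), the risk is $\gtrsim\varepsilon/J\asymp\rho_n$.

**(iii) The case $k=2$.** We borrow the use of Lipschitz truncation from Ambrosio et al. (2019). Suppose that $\{1,2\}$ is an edge, and put $J=\lceil n^{1/(2\lceil s\rceil+4)}\rceil$ and $\varepsilon=cn^{-1/2}$. For $z\in[J]^2$, define

$$\phi_z=2\cos(\pi z_1x_1)\cos(\pi z_2x_2),\qquad\lambda_z=\pi^2|z|^2,\qquad p_\tau=1+\varepsilon\sum_z\tau_z\phi_z.$$

Since $\varepsilon J^{2+\lceil s\rceil}\lesssim c$, we have $p_\tau\in\mathcal P_s$. Neighbouring sample laws satisfy $\operatorname{Hel}^2\lesssim c^2$.

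Draw $\tau$ uniformly, then draw the data, and then draw $\tau'$ from the posterior, conditionally independently of $\tau$. For any estimator, $\mathbb EW_1(p_\tau,p_{\tau'})\le2\mathbb EW_1(\hat P,p_\tau)$.

Put $f=\sum_z(\tau_z-\tau'_z)\phi_z/\lambda_z$ and $\omega^2=\sum_z\lambda_z^{-1}\asymp\log n$. Orthogonality and (F4) give $\mathbb E\int|\nabla f|^2\ge\omega^2$. Each of $\tau,\tau'$ is uniform, so Khintchine's inequality gives $\mathbb E\int|\nabla f|^4\lesssim\omega^4$.

Take $f^t$ from (F3). The $\phi_z$ are Neumann eigenfunctions, so

$$t\,W_1(p_\tau,p_{\tau'})\gtrsim\int f^t(p_\tau-p_{\tau'})=\varepsilon\int\nabla f^t\cdot\nabla f\ge\varepsilon\Big(\int|\nabla f|^2-O(t^{-2})\int|\nabla f|^4\Big).$$

The last step is Hölder's inequality on $\{\nabla f^t\ne\nabla f\}$. Take expectations, with $t$ a large constant multiple of $\omega$. The risk is $\gtrsim\varepsilon\omega\asymp\rho_n$. □

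### B.6 Proof of Lemma 1 (Linear Inversion)

*Proof.* **(i) Neumann series.** Let $E_v$ denote integration over $x_v$. These are commuting orthogonal projections, and $M_C=\prod_{v\notin C}E_v$ sends $g$ to $g_C$. The orthogonal projection onto $\mathcal H$ is

$$\Pi=I-\prod_C(I-M_C)=\sum_CM_CY_C=\sum_CY_CM_C,$$

where $Y_C$ is the product of $I-M_{C'}$ over the cliques preceding $C$ in a fixed order.

Equality of the clique marginals of $qu$ and $g$ means $\Pi(qu)=\Pi g$. Put $w=1-q/\kappa_{\max}$ and $\theta=\max\{1/2,1-\kappa_{\min}/\kappa_{\max}\}$. Then $\|w\|_\infty\le\theta<1$, so the unique solution in $\mathcal H$ is given by

$$B_q=\kappa_{\max}^{-1}\sum_{t\ge0}\Pi(w\Pi)^t.$$

Say that an operator has *type $S$* if it has the form

$$g\mapsto\int K(x,y_{-S})\,g(x_S,y_{-S})\,dy_{-S},\qquad K\in C^s.$$

By Fubini's theorem, composing types $S$ and $S'$ gives type $S\cap S'$, and the kernel norms multiply up to a constant. Multiplication by a $C^s$ function has type $[d]$, and $M_C$ has type $C$.

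**(ii) Grouping the terms.** Write $\Pi=\Phi(E_1,\dots,E_d)$, where $\Phi$ is a multi-affine polynomial that maps $\{0,1\}^d$ into $\{0,1\}$. Number the copies of $\Pi$ in $\Pi(w\Pi)^t$ by $0,\dots,t$ from the left, and expand each into monomials.

For each coordinate $v$, record the first and last copies $a_v\le b_v$ whose monomial contains $E_v$, or record that none does. Let $S$ be the set of coordinates of the latter kind. There are at most $(t+2)^{2d}$ records.

The terms with a given record sum to $Z_0wZ_1\cdots wZ_t$. Here $Z_i$ collects the monomials of $\Phi$ that

- contain $E_v$ whenever $i\in\{a_v,b_v\}$, and
- omit $E_v$ whenever $v\in S$ or $i\notin[a_v,b_v]$.

Suppose that the first requirement concerns $c_i$ coordinates. By inclusion–exclusion, $Z_i$ is a signed sum of $2^{c_i}$ operators obtained from $\Phi$ by setting some variables to zero. Each such polynomial is still $\{0,1\}$-valued on $\{0,1\}^d$, so each such operator is an orthogonal projection. Since $\sum_ic_i\le2d$, we obtain $\prod_i\|Z_i\|_{L^2\to L^2}\le4^d$.

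**(iii) Kernel bounds.** In every term with this record, $g$ is evaluated at a point $(x_S,y_{-S})$. Consider coordinate $v$ of the weight between copies $i-1$ and $i$. It equals $x_v$ if $v\in S$ or $i\le a_v$, and it equals $y_v$ if $i>b_v$. Otherwise it is an intermediate integration variable.

Let $w_i^{x,y}$ be $w$ with the coordinates of the first two kinds frozen at these values. Then $Z_0wZ_1\cdots wZ_t$ has type $S$, with kernel

$$K(x,y)=\big\langle1,\ Z_0\,w_1^{x,y}Z_1\cdots w_t^{x,y}Z_t\,1\big\rangle.$$

Indeed, in each monomial term the integration $E_v$ in copy $b_v$ now acts on a function that does not depend on coordinate $v$. The other integrations produce exactly the intermediate variables.

It follows that $|K|\le4^d\theta^t$. A derivative of order at most $\sigma$ affects at most $\sigma$ of the weights, and a Hölder increment telescopes over one more. Every unaffected weight is a multiplier of norm at most $\theta$. Since $\theta\ge1/2$,

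$$\|K\|_{C^s}\lesssim(t+1)^{\lceil s\rceil}\theta^t.$$

This bound is summable over records and over $t$. Thus $B_q$ is a sum, over $S\subseteq[d]$, of operators of type $S$ with kernel norm $O(1)$.

**(iv) The leading term.** Put $T=\sum_Cq_C^{-1}M_C$. Since $M_CqB_q=M_C$, we have $TqB_q=T$. Since $q_C^{-1}M_CqM_C=M_C$, we also have

$$(I-Tq)M_{C''}=-\sum_{C\ne C''}q_C^{-1}M_CqM_{C''}.$$

Using $B_q=\Pi B_q\Pi$, we obtain

$$B_q=T+(I-Tq)B_q=T-\sum_{C\ne C''}\sum_{C'}q_C^{-1}M_C\,q\,M_{C''}Y_{C''}B_qY_{C'}M_{C'}.$$

Each summand is a sum of operators of types $S\subseteq C\cap C''\cap C'$, so $|S|\le m$. The summand is unchanged by applying $M_C$ on the left and $M_{C'}$ on the right. We may therefore integrate its kernels over $x_{-C}$ and $y_{-C'}$, which gives (4). □

**Remark.** Related algebras of partial integral operators, and their inverses, are studied by Kutsenko (2015). Steps (ii)–(iii) provide the uniform Hölder bounds needed here.

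### B.7 Proof of Lemma 2 (Mantel-Type Overlap Inequality)

*Proof.* We follow the classical induction for the theorem of Mantel (1907), removing two slots at a time. The cases $r\le1$ are trivial.

For $r\ge2$, relabel so that $|e_1\cap e_2|$ is the largest pairwise intersection. We claim that $|e_i\cap(e_1\cup e_2)|\le m$ for every $i\ge3$.

Suppose first that some $v\in e_1\cap e_2$ lies outside $e_i$. Then $v$ is adjacent to every vertex of $e_i\cap(e_1\cup e_2)$, and the claim follows from the definition of a frame. Otherwise $e_1\cap e_2\subseteq e_i$. Maximality then forces $e_i\cap e_1=e_i\cap e_2=e_1\cap e_2$, which has at most $m$ elements.

Consequently,

$$\begin{aligned}\operatorname{ex}(e_1,\dots,e_r)&=\operatorname{ex}(e_3,\dots,e_r)+|e_1\cap e_2|+\Big|(e_1\cup e_2)\cap\bigcup_{i\ge3}e_i\Big|\\&\le\frac{m(r-2)^2}4+m+m(r-2)=\frac{mr^2}4.\qquad\square\end{aligned}$$

### B.8 Proof of Lemma 3 (Polynomial Inversion)

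*Proof.* **(i) Gluing frames.** The graph $G$ with slots $\mathcal C$ is a frame. Indeed, a vertex $v\notin C$ together with its neighbours in $C$ lies in a maximal clique other than $C$.

Let two frames have vertex sets that meet exactly in a set $S$, which is a clique of both. Their union is a frame in either of the following cases:

- (a) $|S|\le m$, and all slots are kept;
- (b) $S$ is a slot of both frames, and these two slots are merged.

In both cases, every slot $e$ other than the merged one satisfies $|e\cap S|\le m$. A slot from the other frame meets $e$ only inside $S$, and a new vertex has neighbours in $e$ only inside $S$. No edge is added between two vertices of the same frame, because $S$ was already a clique. Finally, a vertex outside the merged slot belongs to just one frame, so its neighbours in that slot do not change.

**(ii) Closure properties.** Let $\mathcal L_C$ be the set of finite sums of diagrams whose root is $C$ and in which $C$ is an unoccupied slot. It contains every fixed $C^s$ function of $x_C$. It is closed under products: rename the integration variables so that they are disjoint, and apply (b).

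Let $a_C\in\mathcal L_C$ for every $C$, and put $F=\prod_Cp_Ca_C$. Then three statements hold.

1. *$F$ is an expansion.* In each term, glue the diagram from $a_C$ to $G$ along $C$ by (b), for every $C$, and occupy all the slots in $\mathcal C$.
2. *$F_C/p_C\in\mathcal L_C$.* Use the same frames, leave the slot $C$ unoccupied, and integrate every variable outside $C$.
3. *$\mathcal K_CF$ and $\mathcal K_Cp$ lie in $\mathcal L_C$*, where $\mathcal K_C$ is given by Lemma 1 for $q$. Consider a kernel $K_{C,C',S}$ and a diagram from statement 1. Rename all vertices of the diagram outside $S$. By (a), glue it along $S$ to the frame consisting of the single unoccupied slot $C$. Absorb the kernel into the weight, and integrate every variable outside $C$. For $\mathcal K_Cp$, start instead from the frame consisting of the single occupied slot $C'$.

**(iii) The iteration.** By (F1), $\log q=\sum_CM_CY_C\log q$. Set $a_C^{(0)}=q_C^{-1}\exp(M_CY_C\log q)$, and define recursively

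$$F^{(t)}=\prod_Cp_Ca_C^{(t)},\qquad u_C^{(t)}=1-\frac{F_C^{(t)}}{p_C}+\mathcal K_C(p-F^{(t)}),\qquad a_C^{(t+1)}=a_C^{(t)}\big(1+u_C^{(t)}\big).$$

By (ii), every $a_C^{(t)}$ lies in $\mathcal L_C$. Hence $F_R^q:=F^{(R)}$ is an expansion. Its weights depend only on $q$, and its complexity is bounded uniformly in $q$.

**(iv) Convergence.** Put $\delta=\|p-q\|_\infty$. Since $F_R^q[p]$ is uniformly bounded, we may assume that $\delta$ is less than a small constant.

We have $F^{(0)}=q\prod_C(p_C/q_C)$. Hence $h_0:=\log(p/F^{(0)})$ lies in $\mathcal H$ and satisfies $\|h_0\|_\infty\lesssim\delta$.

Suppose that $F^{(t)}>0$ and that $h_t=\log(p/F^{(t)})\in\mathcal H$ satisfies $\|h_t\|_\infty\lesssim\delta$. In the supremum norm,

$$p-F^{(t)}=qh_t+O(\delta\|h_t\|_\infty),\qquad1-\frac{F_C^{(t)}}{p_C}=\frac{(p-F^{(t)})_C}{q_C}+O(\delta\|h_t\|_\infty).$$

By Lemma 1, $\mathcal K_C$ and $B_q$ are bounded on $L^\infty$, and $B_q(qh_t)=h_t$. Thus $\|u_C^{(t)}\|_\infty\lesssim\|h_t\|_\infty$, so $F^{(t+1)}>0$. By (4),

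$$\sum_C\log\big(1+u_C^{(t)}\big)=B_q(p-F^{(t)})+O(\delta\|h_t\|_\infty)=h_t+O(\delta\|h_t\|_\infty).$$

Therefore $h_{t+1}=h_t-\sum_C\log(1+u_C^{(t)})$ lies in $\mathcal H$ and has norm $O(\delta\|h_t\|_\infty)$. By induction, $\|h_R\|_\infty\lesssim\delta^{R+1}$, which proves the lemma. □

**Remark.** An ordinary Newton step would use $(p_C-F_C)/q_C$. That would place a second copy of $p_C$ on the slot $C$ and create overlaps of size $k$. Dividing by $p_C$ cancels the existing copy and keeps every overlap at most $m$.

### B.9 Proof of Lemma 4 (Estimation of a Diagram)

*Proof.* **(i) Construction.** Write $p_i=p_{C_i}$, and let $\hat P_i$ be the empirical law of the $i$-th sample. Put

$$N=\Big\lfloor\frac{2\log_2\nu_l}{4s+\mu}\Big\rfloor,\qquad\varepsilon=2^{-2s(l+N)},\qquad\beta=\frac{2^{lk}}n,\qquad\eta=\frac{2s}\mu.$$

Then $\varepsilon\asymp2^{-2sl}\nu_l^{-\alpha}$ and $\beta=2^{-2sl}/\nu_l\le\varepsilon2^{-\mu N/2}$. We must show that the root mean squared error is $O(\beta^{1/2}+\varepsilon)$.

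Let $\Delta_0=A_l$ and $\Delta_j=A_{l+j}-A_{l+j-1}$ for $j\ge1$. These operators act on measures through their kernels. With $|j|=\sum_ij_i$, define

$$\mathcal I=\{j\in\{0,\dots,N\}^r:|j|\le(2+\eta)N\},$$

$$\hat D_l=Q_l\sum_{j\in\mathcal I}\int w(x_V)\prod_{i=1}^r(\Delta_{j_i}\hat P_i)(x_{e_i})\,dx_{V\setminus[d]}.\tag{11}$$

Fix an evaluation point $x^\circ$, and let $\varphi=Q_l(x^\circ,\cdot)$ be the kernel of $Q_l$ at that point, viewed as a function of $x_V$. Then $|\varphi|\lesssim\prod_{v\in V}\varphi_v(x_v)$, where each $\varphi_v$ is a probability density bounded by $2^l$. For $v\notin[d]$ we take $\varphi_v=1$.

By (6), $\|\Delta_jp_i\|_\infty\lesssim2^{-s(l+j)}$ for $j\ge1$. Also, $\|\Delta_0p_i\|_\infty\lesssim1$.

**(ii) Bias.** By independence, taking expectations replaces each $\hat P_i$ by $p_i$.

An index in $\{0,\dots,N\}^r\setminus\mathcal I$ has at least two nonzero entries. Its term is therefore $O(2^{-2sl-s|j|})=O(\varepsilon2^{-s\eta N})$. There are at most $(N+1)^r$ such indices, so restoring all of them changes the expectation by $O(\varepsilon)$.

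The full sum equals $\int\varphi w\prod_i(p_i-\zeta_i)$, where $\zeta_i=p_i-A_{l+N}p_i=O(\sqrt\varepsilon)$. The term with no residual is $Q_lD[p](x^\circ)$. Terms with at least two residuals are $O(\varepsilon)$.

A term with exactly one residual has the form $\int\varphi g\zeta_i$, with $\|g\|_{C^s}\lesssim1$. On each dyadic cube of level $l+N$, replace $g$ by its Taylor polynomial of degree $\sigma$. This changes the integral by $O(\varepsilon)$. The product of that polynomial with $\varphi$ has degree at most $2\lceil s\rceil$ in each variable. Its integral against $\zeta_i$ over the cube therefore vanishes, as one sees by integrating over $x_{e_i}$ first. The bias is thus $O(\varepsilon)$.

**(iii) Variance of one term.** Write $\hat P_i=p_i+\xi_i$. The centred estimator is the sum, over nonempty $U\subseteq[r]$ and $j\in\mathcal I$, of

$$T_{U,j}=\int\varphi w\prod_{i\in U}\Delta_{j_i}\xi_i\prod_{i\notin U}\Delta_{j_i}p_i=\int H\big((y_i)_{i\in U}\big)\prod_{i\in U}\xi_i(dy_i).$$

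Here $H$ is obtained by replacing each $\Delta_{j_i}\xi_i$ by the kernel $\Delta_{j_i}(x_{e_i},y_i)$. The $\xi_i$ are independent centred empirical measures, and the $p_i$ are bounded. Hence $\mathbb ET_{U,j}^2\lesssim n^{-|U|}\|H\|_2^2$.

Put $l_i=l+(j_i-1)_+$ and $U_v=\{i\in U:v\in e_i\}$. The kernel of $\Delta_{j_i}$ is $O(\prod_{v\in e_i}b_{l_i})$. Taking absolute values and using (5) gives

$$\|H\|_2^2\lesssim4^{-s\sum_{i\notin U}j_i}\prod_{v\in V}\iint\varphi_v(x)\varphi_v(x')\prod_{i\in U_v}b_{l_i}(x,x')\,dx\,dx'.$$

If $U_v$ is empty, the factor for $v$ equals one. Otherwise, bound $\varphi_v(x')$ by $2^l$. Keep one kernel with the largest $j_i$ and integrate it in $x'$. Bound each other kernel by $2^{l+j_i}$. The factor for $v$ is then at most

$$2^{\,l|U_v|+\sum_{i\in U_v}j_i-\max_{i\in U_v}j_i}.$$

Now $\sum_v|U_v|\le k|U|$. Put $U^t=\{i\in U:j_i\ge t\}$. Counting level by level gives

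$$\Omega:=\sum_{v:U_v\ne\emptyset}\Big(\sum_{i\in U_v}j_i-\max_{i\in U_v}j_i\Big)=\sum_{t\ge1}\operatorname{ex}(e_i:i\in U^t).$$

We conclude that

$$(\mathbb ET_{U,j}^2)^{1/2}\lesssim\beta^{|U|/2}\,2^{\Omega/2}\,2^{-s\sum_{i\notin U}j_i}.\tag{12}$$

**(iv) Summation.** Fix $U$ and $i_0\in U$. Once the other indices are fixed, the permitted values of $j_{i_0}$, if there are any, form an interval $\{0,\dots,j^*\}$. Summing over this interval replaces $\Delta_{j_{i_0}}$ by $A_{l+j^*}$, whose kernel satisfies the same bound as that of $\Delta_{j^*}$. So (12), with $j_{i_0}=j^*$, bounds this entire sum. It remains to sum over the other indices, and those outside $U$ contribute convergent geometric series.

*If $|U|=1$,* then $\Omega=0$ and the total is $O(\beta^{1/2})$.

*If $U=\{i_0,i_1\}$,* then $\Omega\le\mu j_{i_1}$. The total is $O(\beta2^{\mu N/2})=O(\varepsilon)$.

*If $|U|=u\ge3$,* then Lemma 2 gives

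$$\Omega\le\frac\mu4\sum_t|U^t|^2\le\frac{\mu u}4\,|j|\le\frac{\mu u}4(2+\eta)N.$$

Using $\beta\le\varepsilon2^{-\mu N/2}$ and $\mu\eta=2s$, each term is $O((\varepsilon2^{sN/2})^{u/2})$. Since $\varepsilon\le2^{-2sN}$, the base is at most one. The total is therefore at most a constant times

$$(N+1)^r\big(\varepsilon2^{sN/2}\big)^{3/2}\le\varepsilon\,(N+1)^r2^{-sN/4}\lesssim\varepsilon.$$

Adding these bounds over $U$, together with the bias from (ii), proves the lemma. □
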